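# The Critical Exponent 4/3 for Stochastic Hamilton–Jacobi–Bellman Equations in Hilbert Spaces with Controlled Noise Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For controlled stochastic evolution equations with random coefficients, the stochastic Hamilton–Jacobi–Bellman (HJB) equation has been derived by assuming that the value function is a smooth Itô random field. We ask when the Itô property follows from the data. The coefficients are bounded and $C^{1,1}$ in the state, and the control set is compact. The diffusion is $\beta(t,x,u)G$, where $G$ is a fixed Hilbert–Schmidt operator and the scalar $\beta$ has oscillation in $u$ bounded away from zero. We prove three results. (1) If $G$ is in the Schatten class $\mathcal S_{4/3}$, with a weighted version of this condition when the generator is unbounded, then the value function is an Itô process and solves the stochastic HJB equation at almost every state, for explicit nondegenerate Gaussian measures. (2) The exponent is sharp. For the zero generator and any $G$ outside some $\mathcal S_p$ with $p>4/3$, there are spatially smooth data whose value function is a semimartingale at no state. (3) In the setting of (1), if $\beta$ does not depend on the state, a Gaussian-averaged form of the maximum condition is necessary and sufficient for optimality.

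**2020 Mathematics Subject Classification.** 93E20, 60H15, 49L20.

**Key Words:** stochastic HJB equation; random coefficients; controlled diffusion; Schatten class; semimartingale; maximum principle.

## 1. Introduction

When the coefficients of a control problem are random, so is its value function $V$. The dynamic programming principle (DPP) then leads formally to Peng's stochastic HJB equation [13]. This equation prescribes the drift $\Gamma$ in a decomposition

$$dV(t,x)=-\Gamma(t,x)\,dt+\Phi(t,x)\,dW(t). \tag{1.1}$$

Lü and Gao [10] formulated the equation for stochastic evolution equations in Hilbert spaces and related it to the Pontryagin maximum principle (PMP). Their Proposition 2.2 and Theorem 3.2 assume (1.1), spatial smoothness of $V,\Gamma,\Phi$, and the existence of optimal controls. This leaves a basic question.

**Problem (D).** For which infinite dimensional systems does $V$ have the decomposition (1.1) and satisfy the stochastic HJB equation?

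In finite dimensions, superparabolic equations with uncontrolled diffusion are solved in [13, 9]. Cardaliaguet and Souganidis [3] construct semiconcave almost everywhere solutions for additive noise. For controlled diffusion, Qiu obtained weak solutions involving random measures [15] and, recently, existence and uniqueness of viscosity solutions [16]. The duality theory in [1] again takes the semimartingale property as an assumption.

In Hilbert spaces with deterministic coefficients, there is a viscosity theory [6, 17], and a Gauss–Sobolev theory for semilinear equations [4, 7]. Random coefficients add a mixed trace of $\Phi_x$ against the diffusion. Holl [8] observes that such a trace can diverge even for smooth integrands. We know of no earlier result that derives (1.1) and the HJB equation from the data for nonlinear infinite dimensional systems with controlled diffusion.

We study Problem (D) when the control acts through a general drift and through the intensity of the noise. The answer depends on the singular values of the noise operator, and the critical Schatten exponent is $4/3$.

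We now fix the setting. Let $H,\widetilde H$ be separable Hilbert spaces, and let $W$ be a cylindrical Brownian motion on $\widetilde H$ with augmented natural filtration $(\mathcal F_t)$. Write $\mathbb E_t=\mathbb E(\cdot|\mathcal F_t)$. Let $A$ generate a $C_0$-semigroup on $H$ with $|S(t)|\le e^{ct}$, and let $U$ be a compact metric space. The noise operator is a nonzero Hilbert–Schmidt operator

$$G=\sum_k s_k\,e_k\otimes\tilde e_k,\qquad s_k\ge0 .$$

Here $(e_k)$ is an orthonormal basis of $H$, and the $\tilde e_k$ with $s_k>0$ are orthonormal in $\widetilde H$. Terms with a factor $s_k=0$ are always omitted. We write $W^k,\Phi^k$ for components along $\tilde e_k$, and $\partial_k$ for the weak derivative along $e_k$. Thus $G\in\mathcal S_p$ means $\sum s_k^p<\infty$. The constant $C$ may change from line to line.

The control system is

$$dX=\big(AX+a(s,X,u)\big)ds+\beta(s,X,u)\,G\,dW(s),\qquad X(t)=x, \tag{1.2}$$

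where $\beta$ is real valued and controls are progressively measurable $U$-valued processes.

**Problem (OP).** Minimize
$$\mathcal J(t,x;u)=\mathbb E_t\Big[\int_t^Tf(s,X(s),u(s))\,ds+h(X(T))\Big].$$

The value function is $V(t,x)=\operatorname{ess\,inf}_u\mathcal J(t,x;u)$. We use three assumptions.

**(A1)** *The maps $a,\beta,f$ are progressively measurable and continuous in $u$, and $h$ is $\mathcal F_T\otimes\mathcal B(H)$-measurable. Uniformly in $(t,\omega,u)$, all four are bounded and have bounded, Lipschitz Fréchet derivatives in $x$.*

**(A2)** *There are $T_0\in(0,T]$ and $c_0>0$ such that $\max_u\beta-\min_u\beta\ge2c_0$ on $[0,T_0]\times\Omega\times H$.*

**(A3)** *Each $e_k$ is in $D(A)$, and $\sum_ks_k^{4/3}(1+|Ae_k|)^{2/3}<\infty$.*

For bounded $A$, (A3) says exactly that $G\in\mathcal S_{4/3}$. Assumption (A2) allows $\beta$ to vanish. We assume no regularity in $(t,\omega)$, no convexity, and no existence of optimal controls.

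Section 2 proves (1.1) and the HJB equation at Gaussian-almost every state under (A1)–(A3). Section 3 proves, for $A=0$, that $4/3$ cannot be increased. Section 4 relates the equation to the PMP, and Section 5 gives examples. We do not treat uniqueness among all almost everywhere solutions, or operator-valued $\beta$.

## 2. Stochastic HJB equation for Problem (OP)

Let $g_k$ be independent standard Gaussian variables. We call the law $\gamma$ of $x_0+\sum_k\sqrt{\lambda_k}\,g_ke_k$ *admissible* if $x_0\in D(A)$, all $\lambda_k>0$, and

$$\sum_k\lambda_k(1+|Ae_k|)^2<\infty,\qquad \Theta:=\sum_ks_k^2\lambda_k^{-1/2}<\infty. \tag{2.1}$$

Under (A3), one may take $\lambda_k=(s_k/(1+|Ae_k|))^{4/3}$ if $s_k>0$, and $\lambda_k=2^{-k}(1+|Ae_k|)^{-2}$ otherwise. An admissible $\gamma$ has full support in $H$ and is carried by $D(A)$. The function $\kappa(x):=1+|Ax|$ belongs to $L^2(\gamma)$.

Let $\mathbb L^2$ denote the progressively measurable fields, scalar or vector valued, that are square integrable for $dt\otimes\mathbb P\otimes\gamma$ on $[0,T_0]\times\Omega\times H$. Its norm is $\|\cdot\|$ and its inner product is $(\cdot,\cdot)$. Suppressing $(t,\omega,x)$, set

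$$F(p,y,l)=\min_{u\in U}\Big\{f(u)+\langle p,Ax+a(u)\rangle+\beta(u)y+\tfrac12\beta(u)^2l\Big\},\qquad p\in H,\quad y,l\in\mathbb R .$$

**Theorem 2.1.** *Assume (A1)–(A3), and let $\gamma$ be admissible. Then $V$ has a version that is continuous on $[0,T_0]\times H$, and there are $\Gamma,\Phi\in\mathbb L^2$, with values in $\mathbb R$ and $\widetilde H$, such that the following hold.*

*(i) For $\gamma$-a.e. $x$, almost surely,*
$$V(t,x)=V(T_0,x)+\int_t^{T_0}\Gamma(s,x)\,ds-\int_t^{T_0}\Phi(s,x)\,dW(s),\qquad 0\le t\le T_0 .$$

*(ii) The terms of the following series belong to $\mathbb L^2$, and the series converge in $\mathbb L^2$:*
$$\Delta_GV=\sum_ks_k^2\partial_k^2V,\qquad \operatorname{div}_G\Phi=\sum_ks_k\partial_k\Phi^k .$$

*(iii) The Gâteaux derivative $V_x$ exists $dt\otimes\mathbb P\otimes\gamma$-a.e., and*
$$\Gamma=F\big(V_x,\operatorname{div}_G\Phi,\Delta_GV\big)\quad\text{a.e.} \tag{2.2}$$

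For $T_0=T$, this is the stochastic HJB equation of [10] with $b=\beta G$. The pairings $\langle\Phi_x,b\rangle$ and $\langle V_{xx}b,b\rangle$ there are $\beta\operatorname{div}_G\Phi$ and $\beta^2\Delta_GV$.

**Remark 2.1.** If $G\notin\mathcal S_1$, the Cauchy–Schwarz inequality gives $\sum s_k^2/\lambda_k=\infty$. Translation by $GW(t)$, $t>0$, then almost surely takes $\gamma$ to a measure singular to it. So the proof cannot transport $\gamma$ along the dynamics. Lemma 2.3 below replaces this missing tool.

**Remark 2.2.** Assumption (A2) cannot be dropped, even for $H=\mathbb R$. Take $T=2$, $U=[-1,1]$, $dX=u1_{(1,2]}(s)\,ds+dW$, $f=0$ and $h(x)=\cos(x-W(2))$. For $t\le1$ we have $V(t,x)=v(x-W(t))$, where $v(z)=\min_{|r|\le1}\cos(z+r)$ has a corner at $0$. The decomposition of $V(\cdot,x)$ therefore contains a local time.

### 2.1. Preliminaries

For a large constant $C_0$, let $\mathcal K$ be the set of $C_0$-Lipschitz functions $v$ on $H$ such that $|v|\le C_0$ and $v-C_0|\cdot|^2$ is concave. The next lemma is standard. See [10, Section 2] for the DPP and [5] for semiconcavity.

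**Lemma 2.1.** *Under (A1), $V(t,\cdot)$ has a version in $\mathcal K$. Almost surely $\varepsilon$-optimal controls exist from every square integrable $\mathcal F_t$-measurable initial state. For $t\le r\le T$,*
$$V(t,x)=\operatorname*{ess\,inf}_u\mathbb E_t\Big[\int_t^rf(s,X(s),u(s))\,ds+V(r,X(r))\Big].$$

*Proof.* Fix a control, and let $X^\pm,X$ start from $x\pm z,x$. Gronwall's inequality first gives $\mathbb E_t|X^\pm(s)-X(s)|^4\le C|z|^4$, and then $\mathbb E_t|X^+(s)+X^-(s)-2X(s)|^2\le C|z|^4$. The costs are thus uniformly Lipschitz and semiconcave. These bounds pass to the essential infimum on a countable dense set, and extend by continuity.

Pasting controls on $\mathcal F_t$-events shows that the costs are closed under minima. Countable pasting then gives $\varepsilon$-optimal controls. Approximation by simple random variables identifies $V(t,\xi)$ with the optimal cost from a random state $\xi$. Concatenating controls gives the DPP. ∎

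**Lemma 2.2.** *(a) Each $v\in\mathcal K$ is Gâteaux differentiable $\gamma$-a.e.*

*(b) The set $\mathcal K$ is closed in $L^2(\gamma)$, and in $\mathcal K$ convergence in $L^2(\gamma)$ implies pointwise convergence.*

*(c) Let $v_j\to v$ pointwise in $\mathcal K$, with $v$ Gâteaux differentiable at $x$. If $x_j\to x$, $z_j\to z$ and $r_j\to0^+$, then*
$$r_j^{-1}\big[v_j(x_j+r_jz_j)-v_j(x_j)\big]\to\langle v_x(x),z\rangle .$$
*In particular, $(v_j)_x(x)\to v_x(x)$ weakly if these derivatives exist.*

*Proof.* By Fubini's theorem, all partial derivatives of $v$ exist $\gamma$-a.e. At such a point, the continuous concave function $v-C_0|\cdot|^2$ has a single supergradient. This gives (a). Part (b) follows from
$$|v(x)-v'(x)|\le2C_0r+\gamma(B_r(x))^{-1/2}|v-v'|_{L^2(\gamma)} .$$
For fixed $r>r_j$, the quotient in (c) lies between $r^{-1}[v_j(x_j+rz_j)-v_j(x_j)]-Cr$ and $r^{-1}[v_j(x_j)-v_j(x_j-rz_j)]+Cr$. Let $j\to\infty$ and then $r\to0$. ∎

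### 2.2. A family of auxiliary control problems

Replace $G$ by $G_n=\sum_{k\le n}s_ke_k\otimes\tilde e_k$, with $n$ so large that $G_n\ne0$. Add to $U$ an isolated point $*$ at which $a=0$, $\beta=0$ and $f=n$. Let $V^n$ be the resulting value function. Its Hamiltonian is
$$F_n(p,y,l)=\min\{F(p,y,l),\ n+\langle p,Ax\rangle\}.$$

Suppose a control equals $*$ for a conditional expected time $\theta$. Replacing $*$ by a fixed point of $U$ moves the state by at most $C\sqrt\theta$ in conditional $L^2$. The cost therefore increases by at most $C\sqrt\theta-n\theta\le C/n$. Hence

$$|V^n-V|\le C\big(|G-G_n|_{\mathcal S_2}+1/n\big). \tag{2.3}$$

The proof of Lemma 2.1 also gives $V^n(t,\cdot)\in\mathcal K$, with $C_0$ independent of $n$.

**Proposition 2.1.** *Under the assumptions of Theorem 2.1, its conclusions hold for $V^n$, with $G_n,F_n$ in place of $G,F$.*

*Proof.* In this proof constants may depend on $n$. Put $I=\{k\le n:s_k>0\}$, $d=\#I$ and $B=(W^k)_{k\in I}$. Write
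$$x=x'+\sum_{k\in I}s_ky_ke_k,\qquad x'\perp e_k\quad(k\in I),$$
and let $\gamma'$ be the law of $x'$ under $\gamma$. Define
$$w(y)=(1+|y|^2)^{-d-2},\qquad \mathfrak m=\gamma'(dx')\,w(y)\,dy,\qquad \varkappa=\kappa(x')(1+|y|^2).$$
The finite measure $\mathfrak m$ is equivalent to $\gamma$, with $\gamma\le C\mathfrak m$. Also $\kappa\le C\varkappa$ and $\varkappa\in L^2(\mathfrak m)$. Let $|\cdot|_{\mathfrak m}$ be the norm of $L^2(\mathbb P\otimes\mathfrak m)$.

We suppress $x'$. The operators $\nabla,\Delta$ and convolutions act in $y$. Let $\mathsf P_\tau$ be convolution with the centered Gaussian density of covariance $\tau\,\mathrm{Id}$, and let $k_\tau(y)=\tau^{-d/2}e^{-|y|/\sqrt\tau}$. Both convolutions are bounded on $L^2(\mathfrak m)$, uniformly for bounded $\tau$. Comparing the kernels gives

$$|\mathsf P_\tau g(y+z)|\le Ce^{|z|/\sqrt\tau}(k_\tau*|g|)(y). \tag{2.4}$$

For concave $g$ of polynomial growth and $0<\theta<1$,

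$$\mathsf P_\tau g\le g,\qquad (1-\theta)g(y+z)\le\mathsf P_{\theta^2\tau}g\big(y+(1-\theta)z\big)-\theta\,\mathsf P_\tau g(y). \tag{2.5}$$

For the second inequality, apply concavity to the points $y+z$ and $y+z'$, and average over Gaussian $z'$.

An *increment* is a variable $\xi=\int_t^{t+\delta}b_s\,dB(s)$, where $b$ is real, progressive and bounded by $\bar\beta:=\sup|\beta|$. The conditional exponential moments of $\xi/\sqrt\delta$ are bounded uniformly in $b$ and $\delta$. If $b_1\le|b_s|\le b_2$ with $b_1\ge0$, and $g$ is concave, $\mathcal F_t$-measurable and of polynomial growth, then

$$\mathsf P_{b_2^2\delta}g(y)\le\mathbb E_tg(y+\xi)\le\mathsf P_{b_1^2\delta}g(y). \tag{2.6}$$

This follows from Itô's formula for $\mathsf P_{b_j^2(t+\delta-s)}g(y+\int_t^sb\,dB)$, $j=1,2$.

**Step 1. One-step inequalities.** Let $x\in D(A)$ and let $u$ be any control. The mild formula gives $\mathbb E_t|X(s)-x|^2\le C\delta\kappa^2$ on $[t,t+\delta]$. Since $AG_n$ is Hilbert–Schmidt, it also gives
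$$\mathbb E_t\Big|X(t+\delta)-x-\int_t^{t+\delta}\beta(s,x,u(s))G_n\,dW(s)\Big|\le C\delta\kappa(x).$$

Put $\phi=V^n-C_1(1+T-t)\varkappa$ with $C_1$ large. Then $\phi$ is concave in $y$, and $|\phi|+|\nabla\phi|\le C\varkappa$. The DPP with the control $*$ shows that $\phi(\cdot,y)$ is a submartingale.

Next use the DPP with a $\delta$-optimal control, and with a measurable maximizer of $|\beta(s,x,\cdot)|$. For each $x$ and $t+\delta\le T_0$, we obtain increments $\xi,\xi'$ such that

$$\mathbb E_t\phi(t+\delta,y+\xi)-C\delta\varkappa\le\phi(t,y)\le\mathbb E_t\phi(t+\delta,y+\xi')+C\delta\varkappa. \tag{2.7}$$

By (A2), the integrand of $\xi'$ has modulus at least $c_0$.

**Step 2. A discrete energy estimate.** Take a dyadic partition $t_i=i\delta$ of $[0,T_0]$, and set
$$\phi_i=\phi(t_i),\qquad\bar\phi_i=\mathbb E_{t_i}\phi_{i+1},\qquad r_i=\bar\phi_i-\phi_i\ge0,\qquad m_i=\phi_{i+1}-\bar\phi_i .$$
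Telescoping gives $\sum_i\mathbb Er_i\le C\varkappa$. Since $\mathbb E\phi_{i+1}^2-\mathbb E\phi_i^2=\mathbb Em_i^2+\mathbb E\,r_i(\phi_i+\bar\phi_i)$, we get $\sum_i|m_i|_{\mathfrak m}^2\le C$. In the same way,
$$|\nabla\mathsf P_\tau\phi_{i+1}|_{\mathfrak m}^2-|\nabla\mathsf P_\tau\phi_i|_{\mathfrak m}^2=|\nabla\mathsf P_\tau m_i|_{\mathfrak m}^2+\mathbb E\int\nabla\mathsf P_\tau r_i\cdot\nabla\mathsf P_\tau(\phi_i+\bar\phi_i)\,d\mathfrak m .$$

Integrate the last term by parts and sum over $i$. The terms containing $\nabla w$ total at most $C\int\varkappa^2d\mathfrak m$ in absolute value. The remaining terms are nonnegative, because $r_i\ge0$ and $\phi_i,\bar\phi_i$ are concave. Letting $\tau\to0$ in the martingale terms, we obtain

$$\sum_i|\nabla m_i|_{\mathfrak m}^2\le C,\qquad\sum_i\mathbb E\int\mathsf P_\tau r_i\,|\Delta\mathsf P_\tau\bar\phi_i|\,d\mathfrak m\le C, \tag{2.8}$$

uniformly in $\delta$ and bounded $\tau$.

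**Step 3. Bounds on the drift and the Laplacian.** Let $\rho_i$ denote nonnegative fields, possibly changing from line to line, with $\sum_i|\rho_i|_{\mathfrak m}^2\le C\delta$.

Let $\tau$ be a fixed multiple of $\delta$, and let $\xi$ be an increment on $[t_i,t_{i+1}]$. Since $\mathbb E_{t_i}\mathsf P_\tau m_i(y)=0$, we may apply (2.4) to $\nabla m_i$ and get
$$|\mathbb E_{t_i}\mathsf P_\tau m_i(y+\xi)|\le C\sqrt\delta\,\big(\mathbb E_{t_i}(k_\tau*|\nabla m_i|)^2(y)\big)^{1/2}=\rho_i(y).$$
This bound does not depend on $\xi$.

Combine it with the left inequality in (2.7), the bound $\mathsf P_\delta\phi_{i+1}\le\phi_{i+1}$, and (2.6). With $K=1+\bar\beta^2$, this gives $r_i\le(1-\mathsf P_{K\delta})\bar\phi_i+\rho_i$. For $\delta\le\tau\le(K+1)\delta$, the kernel of $\mathsf P_\tau$ is at most $C$ times that of $\mathsf P_{(K+1)\delta}$. Hence
$$\mathsf P_\delta r_i\le C\delta\,|\Delta\mathsf P_{(K+1)\delta}\bar\phi_i|+\rho_i,\qquad \mathsf P_\delta r_i\le C\,\mathsf P_{(K+1)\delta}r_i .$$
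Multiply the first inequality by $\mathsf P_\delta r_i$, and use the second together with (2.8). We find

$$\sum_i|\mathsf P_\delta r_i|_{\mathfrak m}^2\le C\delta. \tag{2.9}$$

Now take the right inequality in (2.7). Apply (2.5) with $\theta=1/2$ and $\tau=c_0^2\delta/3$, and then (2.6) to $\xi'/2$. As $\tau/4+c_0^2\delta/4=\tau$, the result is $\phi_i\le\mathsf P_\tau\bar\phi_i+\rho_i$. Thus $0\le(1-\mathsf P_\tau)\bar\phi_i\le r_i+\rho_i$, and

$$\sum_i|\mathsf P_\delta(1-\mathsf P_\tau)\bar\phi_i|_{\mathfrak m}^2\le C\delta. \tag{2.10}$$

**Step 4. The decomposition.** On $(t_i,t_{i+1}]$, let $\mu^\delta=\mathsf P_\delta r_i/\delta$, and let $Z^\delta$ be the integrand in the martingale representation of $\mathsf P_\delta m_i$. By Steps 2 and 3, the fields $\mu^\delta,Z^\delta,\nabla Z^\delta$ are bounded in $L^2(dt\otimes\mathbb P\otimes\mathfrak m)$. Weak limits give, at dyadic times,
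$$\phi(t)=\phi(0)+\int_0^t\mu\,ds+\int_0^tZ\,dW,\qquad \mu,Z,\nabla Z\in L^2(dt\otimes\mathbb P\otimes\mathfrak m).$$
The identity extends to every $t$, since Step 1 gives $0\le\mathbb E_t\phi(t+\delta)-\phi(t)\le C\sqrt\delta\varkappa$. By Lemma 2.2(b), $V^n$ has a jointly continuous version.

The step fields $\delta^{-1}\mathsf P_\delta(1-\mathsf P_\tau)\bar\phi_i$ converge to $-\frac{c_0^2}{6}\Delta\phi$ as distributions in $y$. By (2.10), $\Delta\phi$ is square integrable. So is each $\partial_{y_k}^2\phi$, because all of these are nonpositive. This proves (i) and (ii), with $\Phi^n=Z$ and $\Gamma^n=C_1\varkappa-\mu$.

**Step 5. Expansion along an increment.** Call a random error $R$ *negligible* if $\mathbb E|R|\le\delta\,\varepsilon_\delta(t,x)$, where $\varepsilon_\delta$ does not depend on the control or increment and tends to zero in $L^1(dt\otimes\mathfrak m)$. Write $\operatorname{div}Z=\sum_{k\in I}\partial_{y_k}Z^k$. We claim that, up to a negligible error,

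$$\mathbb E_t\phi(t+\delta,y+\xi)-\phi(t,y)=\mathbb E_t\int_t^{t+\delta}\big(\mu+b_s\operatorname{div}Z+\tfrac12b_s^2\Delta\phi\big)(s,y)\,ds. \tag{2.11}$$

First replace $\phi$ on the left by $\mathsf P_\tau\phi$, with $\tau$ a fixed multiple of $\delta$. Apply Itô's product rule to $\phi$ and the translated Gaussian kernel. This gives the exact identity in which each $g\in\{\mu,\operatorname{div}Z,\Delta\phi\}$ on the right is replaced by $\mathsf P_\tau g(s,y+\xi_s)$, where $\xi_s=\int_t^sb\,dB$. By (2.4),
$$|\mathsf P_\tau g(s,y+\xi_s)-g(s,y)|\le Ce^{|\xi_s|/\sqrt\tau}\int k_\tau(z)|g(s,y-z)-g(s,y)|\,dz .$$
The last integral tends to zero in $L^2$. By the Cauchy–Schwarz inequality, (2.11) therefore holds with $\mathsf P_\tau\phi$ on its left side.

For $0<\theta<1/2$, (2.5) gives, at time $t+\delta$,
$$\mathsf P_{\theta^2\delta}\phi(y+\xi)\le\phi(y+\xi)\le\frac{\mathsf P_{\theta^2\delta}\phi(y+(1-\theta)\xi)-\theta\,\mathsf P_\delta\phi(y)}{1-\theta}.$$
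Expand the three mollified terms as above, and use $|\mathsf P_\tau\phi-\phi|_{\mathfrak m}\le C\tau|\Delta\phi|_{\mathfrak m}$. The error in (2.11) then has a bound $\delta\varepsilon_{\delta,\theta}$ with $\limsup_{\delta\to0}|\varepsilon_{\delta,\theta}|_{L^1}\le C\theta$. Letting $\theta$ tend to zero slowly with $\delta$ proves the claim.

**Step 6. The equation.** For a control $u$, put
$$\zeta=\int_t^{t+\delta}\beta(s,X(s),u(s))G_n\,dW(s),\qquad\eta_s=\int_t^s\big(Ax+a(r,x,u(r))\big)dr .$$
Each set $a(s,x,U)$ is compact, so $S(r)\to\mathrm{Id}$ uniformly on it as $r\to0$. The mild formula and dominated convergence show that $X(t+\delta)-x-\zeta-\eta_{t+\delta}$ is negligible.

Let $\varpi_\delta(s,x)$ be the supremum of
$$\big|r^{-1}[V^n(s',z+rv)-V^n(s',z)]-\langle V^n_x(s,x),v\rangle\big|$$
over $s'\in[0,T_0]$ with $|s'-s|\le\delta$, $|z-x|\le\delta^{1/4}$, $0<r\le\delta$ and $v\in Ax+a(s,x,U\cup\{*\})$. It is at most $C\kappa$, and it tends to zero a.e. by Lemma 2.2(c).

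Outside an event of probability at most $C\delta^{1/4}\kappa$, we have $\sup_s|\zeta+\eta_s|\le\delta^{1/4}$. Integrating the derivative of the Lipschitz function $s\mapsto V^n(t+\delta,x+\zeta+\eta_s)$, we see that
$$V^n(t+\delta,x+\zeta+\eta_{t+\delta})-V^n(t+\delta,x+\zeta)-\int_t^{t+\delta}\langle V_x^n(s,x),\dot\eta_s\rangle\,ds$$
is negligible.

The expansion (2.11) also holds for the polynomial $V^n-\phi$, hence for $V^n$. Replacing $X(s)$ by $x$ in $\beta$ and $f$ costs another negligible error. Up to such errors, we have shown that

$$\mathbb E_t\Big[V^n(t+\delta,X(t+\delta))+\int_t^{t+\delta}f\,ds\Big]-V^n(t,x)=\mathbb E_t\int_t^{t+\delta}\mathcal G(s,x,u(s))\,ds,$$
where
$$\mathcal G=-\Gamma^n+f+\langle V^n_x,Ax+a\rangle+\beta\operatorname{div}_{G_n}\Phi^n+\tfrac12\beta^2\Delta_{G_n}V^n .$$

Let $\nu=\min_{U\cup\{*\}}\mathcal G$. Apply the DPP once with a measurable minimizer of $\mathcal G(s,x,\cdot)$ and once with a $\delta^2$-optimal control. The two inequalities show that $\mathbb E_t\int_t^{t+\delta}\nu\,ds$ is negligible. Divided by $\delta$, this quantity converges to $\nu$ in $L^1$. Hence $\nu=0$, which is (iii). ∎

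### 2.3. Estimates independent of the dimension

Expand $v\in L^2(\gamma)$ in the normalized Hermite polynomials of the variables $\langle x-x_0,e_k\rangle/\sqrt{\lambda_k}$, with coefficients $v_\alpha$. If $1_k$ is the $k$th unit multi-index, then
$$(\partial_kv)_\alpha=\sqrt{(\alpha_k+1)/\lambda_k}\;v_{\alpha+1_k}.$$
Put $c_k=s_k/\sqrt{\lambda_k}$ and define the multipliers
$$\Lambda(\alpha)=\sum_k\alpha_k/\lambda_k,\qquad N_I(\alpha)=\sum_{k\in I}c_k^2\alpha_k .$$
We write $N_n$ for $I=\{1,\dots,n\}$, and $N$ for the set of all indices.

For $v\in\mathcal K$, the $L^2(\gamma)$ norms of $\Lambda^{1/2}v$ and $N_n^{1/2}v$ equal those of $v_x$ and $G_n^*v_x$. Moreover,

$$N_nv=-\Delta_{G_n}v+\langle R_n,v_x\rangle,\qquad R_n(x)=\sum_{k\le n}c_k^2\langle x-x_0,e_k\rangle e_k. \tag{2.12}$$

The $R_n$ converge in $L^2(\gamma;H)$, since $\sum s_k^4/\lambda_k\le\Theta^2$.

Suppose $dv=-g\,dt+z\,dW$ with $g,z\in\mathbb L^2$, and let $M\ge0$ be a multiplier with $Mv\in\mathbb L^2$. Itô's formula for each $v_\alpha^2$ gives

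$$\|M^{1/2}z\|^2\le\mathbb E|M^{1/2}v(T_0)|_{L^2(\gamma)}^2+2(Mv,g). \tag{2.13}$$

With $M=\Lambda^{1/2}$, a Lipschitz bound on $v$ thus controls $\Lambda^{1/4}z$. The next lemma shows that this is enough to handle the mixed trace under (2.1). It is the source of the exponent $4/3$, and the coefficient $1$ of its first term is essential.

**Lemma 2.3.** *Let $I$ be finite, $j\ge0$, and $\Theta_j=\sum_{k>j}s_k^2\lambda_k^{-1/2}$. For $\widetilde H$-valued $z\in\mathbb L^2$,*
$$\Big\|\sum_{k\in I}s_k\partial_kz^k\Big\|\le\|N_I^{1/2}z\|+\Big(\sum_{k\in I,\,k\le j}c_k^2\Big)^{1/2}\|z\|+\Theta_j^{1/2}\|\Lambda^{1/4}z\| .$$

*Proof.* The $\alpha$th coefficient of the sum is $\sum_{k\in I}c_k\sqrt{\alpha_k+1}\,z^k_{\alpha+1_k}$. Use $\sqrt{\alpha_k+1}\le\sqrt{\alpha_k}+1$. The Cauchy–Schwarz inequality and $N_I(\alpha)\le N_I(\alpha+1_k)$ give
$$\Big(\sum_{k\in I}c_k\sqrt{\alpha_k}\,|z^k_{\alpha+1_k}|\Big)^2\le\sum_{k\in I}N_I(\alpha+1_k)|z^k_{\alpha+1_k}|^2 .$$
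Since $\Lambda(\alpha+1_k)\ge1/\lambda_k$, we also have
$$\Big(\sum_{k>j}c_k|z^k_{\alpha+1_k}|\Big)^2\le\Theta_j\sum_{k>j}\Lambda(\alpha+1_k)^{1/2}|z^k_{\alpha+1_k}|^2 .$$
For the remaining indices $k\le j$, use the unweighted Cauchy–Schwarz inequality. Sum over $\alpha$, using $\sum_k|z^k_{\alpha'}|^2\le|z_{\alpha'}|^2$ for each $\alpha'$. Integration and the triangle inequality finish the proof. ∎

We also need two properties of the Hamiltonian. The completion of squares is familiar from linear degenerate backward equations [11]. Monotonicity of Bellman operators when tested against a second order operator goes back to Brezis and Evans [2].

**Lemma 2.4.** *Let $|p|\le C_0$. Uniformly in $n$, we have $|F_n(p,y,l)|\le C(\kappa+|y|+|l|)$ and*

$$(y-y')^2+2(l-l')\big(F_n(p,y,l)-F_n(p,y',l')\big)\ge0. \tag{2.14}$$

*If $l\le2C_0|G|_{\mathcal S_2}^2$, then for some $c>0$ independent of $n$,*

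$$y^2+2lF_n(p,y,l)\ge c(y^2+l^2)-C\kappa^2. \tag{2.15}$$

*Proof.* The growth bound is clear. For (2.14), assume $l\ge l'$ by symmetry, and take a minimizing control at $(y,l)$. The left side is then at least $(y-y'+\beta(l-l'))^2$.

If $l\le0$, then $y^2+2lF_n\ge(y+\beta(u)l)^2-C\kappa|l|$ for every $u\in U$. Using two controls whose values of $\beta$ differ by at least $2c_0$ gives (2.15). For bounded positive $l$, (2.15) follows from the growth bound. ∎

*Proof of Theorem 2.1.* Constants are now independent of $n$. Put $Y^n=\operatorname{div}_{G_n}\Phi^n$ and $L^n=\Delta_{G_n}V^n$. Then $\Gamma^n=F_n(V^n_x,Y^n,L^n)$ and $L^n\le2C_0|G|_{\mathcal S_2}^2$.

**Step 1. Uniform bounds.** The number $D_n=1+\|Y^n\|+\|L^n\|$ is finite by Proposition 2.1, and $\|\Gamma^n\|\le CD_n$. Apply (2.13) with $M=\Lambda^{1/2}$ and with $M=N_n$, and use (2.12). We get
$$\|\Lambda^{1/4}\Phi^n\|^2\le CD_n,\qquad\|N_n^{1/2}\Phi^n\|^2+2(L^n,\Gamma^n)\le CD_n .$$
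Lemma 2.3 with $j=0$ gives $\|Y^n\|\le\|N_n^{1/2}\Phi^n\|+CD_n^{1/2}$. Since $\|Y^n\|\le D_n$, this implies $\|Y^n\|^2\le\|N_n^{1/2}\Phi^n\|^2+CD_n^{3/2}$. Therefore
$$\|Y^n\|^2+2(L^n,\Gamma^n)\le CD_n^{3/2}.$$
By (2.15), $D_n^2\le CD_n^{3/2}$. So the fields
$$Y^n,\quad L^n,\quad\Gamma^n,\quad N_nV^n,\quad N_n^{1/2}\Phi^n,\quad\Lambda^{1/4}\Phi^n$$
are bounded in $\mathbb L^2$.

**Step 2. Proof of (i) and (ii).** Along a subsequence, $\Gamma^n\to\Gamma$ weakly. Apply (2.13) with $M=1$ to differences of the $V^n$. By (2.3), $\Phi^n$ converges strongly to some $\Phi$. The decomposition passes to the limit in $L^2(\gamma)$. Lemma 2.2(b) gives the continuous version, and the stochastic Fubini theorem gives (i).

By Fatou's lemma, $NV$, $N^{1/2}\Phi$ and $\Lambda^{1/4}\Phi$ are in $\mathbb L^2$. Formula (2.12) shows that $\Delta_{G_n}V$ converges in $\mathbb L^2$. Lemma 2.3 with $I=\{j+1,\dots,n\}$ shows the same for $\operatorname{div}_{G_n}\Phi$. This proves (ii). Write $L=\Delta_GV$ and $Y=\operatorname{div}_G\Phi$.

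**Step 3. An inequality for the differences.** By Lemma 2.2, $V^n_x\to V_x$ weakly in $H$ almost everywhere, and likewise at time $T_0$. These gradients are uniformly bounded. Hence (2.12) and dominated convergence give
$$\|N_n(V^n-V)+(L^n-L)\|\to0 .$$
The sequence $N_n(V^n-V)$ is bounded and each of its Hermite coefficients tends to zero. Thus $L^n\to L$ weakly.

Since $G^*$ is compact, $G^*(V^n_x-V_x)(T_0)\to0$ in $L^2(\mathbb P\otimes\gamma)$. So (2.13), applied to $V^n-V$ with $M=N_n$, gives
$$\|N_n^{1/2}(\Phi^n-\Phi)\|^2+2(L^n-L,\Gamma^n-\Gamma)\le o(1).$$
Apply Lemma 2.3 to $\Phi^n-\Phi$, and let first $n$ and then $j$ tend to infinity. This gives $\|Y^n-Y\|\le\|N_n^{1/2}(\Phi^n-\Phi)\|+o(1)$. Consequently,

$$\limsup_n\big[\|Y^n-Y\|^2+2(L^n-L,\Gamma^n-\Gamma)\big]\le0. \tag{2.16}$$

**Step 4. Proof of (iii).** We use Minty's device [12]. Let $L'\in\mathbb L^2$. By (2.14),
$$\|Y^n-Y\|^2+2\big(L^n-L',\ \Gamma^n-F_n(V^n_x,Y,L')\big)\ge0 .$$
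Compactness of $a(t,x,U)$ and dominated convergence give $F_n(V^n_x,Y,L')\to F(V_x,Y,L')$ strongly in $\mathbb L^2$. Using (2.16) and the weak convergence of $L^n$ and $\Gamma^n$, we obtain
$$\big(L-L',\ \Gamma-F(V_x,Y,L')\big)\ge0 .$$
Take $L'=L-\varepsilon g$ with $g\in\mathbb L^2$, divide by $\varepsilon>0$, and let $\varepsilon\to0$. Since $g$ is arbitrary, (2.2) follows. ∎

## 3. Sharpness of the exponent 4/3

**Theorem 3.1.** *Let $A=0$, and let $G$ be Hilbert–Schmidt with $G\notin\mathcal S_p$ for some $p>4/3$. There are data satisfying (A1) and (A2), with $T=3$, $T_0=1$, $U=[1,2]$ and $f=0$, such that:*

*(i) $a$ and $\beta$ are deterministic, continuous, independent of $x$ and linear in $u$;*

*(ii) $h$ is $C^\infty$ in $x$, and each derivative is bounded uniformly in $(\omega,x)$;*

*(iii) for every $x\in H$, no modification of $V(\cdot,x)$ is a semimartingale on $[0,1]$.*

These data also satisfy (S1)–(S3) of [10], so those assumptions do not imply (1.1) at even one state. For $A=0$, Theorems 2.1 and 3.1 together show that (A1), (A2) and $G\in\mathcal S_p$ guarantee (1.1) on $[0,T_0]$ at some state if and only if $p\le4/3$.

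In the construction, the terminal cost compares the state with past noise increments. In high dimension this reveals how much noise was used on short time intervals. The controller chooses at the end which interval is rewarded, so the value oscillates rapidly with the starting time.

*Proof.* Arrange the positive singular values as $s_1\ge s_2\ge\cdots$, and write $x_k=\langle x,e_k\rangle$ for the corresponding coordinates.

**Step 1. The system.** Put
$$\beta(t,u)=u\min\{1,(2-t)^+\},\qquad a(t,u)=u\sum_k\eta_k(t)e_k .$$
Here $\eta_k$ is continuous and supported in $J_k=[2+\frac1{k+1},2+\frac1k]$, with $0\le\eta_k\le4/k$ and $\int\eta_k=k^{-3}$. By choosing the control on $J_k$, one can give $k^3X_k(3)$ any value modulo $1$ without changing any other coordinate.

**Step 2. The terminal cost.** Choose $\epsilon>0$ with $\alpha:=3/4-3\epsilon>1/p$. Then $\alpha>1/2$, as $p<2$. There are infinitely many $n=4^K$ with $s_{2n}\ge n^{-\alpha}$. Otherwise $s_k=O(k^{-\alpha})$, and $G$ would be in $\mathcal S_p$.

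For $j\ge1$ we choose such a number $n_j=4^{K_j}$. Omitting the index $j$, set
$$M=2^K=\sqrt n,\qquad\ell=\frac{2^{-j-1}}M,\qquad\sigma=n^{-\alpha},\qquad r=n^{-\epsilon},$$
$$g=\sigma\sqrt{n\ell/2}=2^{-j/2-1}n^{-1/2+3\epsilon}\le\tfrac12 .$$
Make the choices inductively so that $n_j^\epsilon\ge2^j$, $K_{j+1}\ge2n_j$ and $r_{j+1}\le r_jg_j/(j+1)$. As $j\to\infty$,

$$Mrg\to\infty,\qquad n^{-1/2+\epsilon}=o(g),\qquad\sum_{j'>j}r_{j'}=o(rg). \tag{3.1}$$

Divide $[1-2^{1-j},1-2^{-j}]$ by the points $t_i=1-2^{1-j}+2i\ell$, $0\le i\le M$. Put
$$x^{(j)}=(\sigma x_k/s_k)_{n<k\le2n},\qquad W^{(j)}=(W^k)_{n<k\le2n},$$
so that $|x^{(j)}|\le|x|$. For $0\le i<M$, define
$$\theta_i=1_{(t_i+\ell,\,t_{i+1}]}-1_{(t_i,\,t_i+\ell]},\qquad w_i=(2n\ell)^{-1/2}\int\theta_i\,dW^{(j)},\qquad\zeta_i=w_i/|w_i| .$$

Label the $K$ binary digits of $i$ as $i_k$, $K<k\le2K$, and set
$$\chi_i(x)=\prod_{K<k\le2K}\cos^2\big(\pi k^3x_k+\pi i_k/2\big).$$
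The $\chi_i$ are nonnegative and sum to one. By Step 1, the controller can arrange $\chi_i(X(3))=1$ for any chosen $i$.

Let $\psi\in C_b^\infty(\mathbb R)$ be $1$-Lipschitz with $\psi(y)=y$ on $[-1,1]$. Define
$$h=\sum_jh_j,\qquad h_j(x)=-r\sum_{i<M}\chi_i(x)\,\psi\big(\langle\zeta_i,x^{(j)}\rangle\big).$$
The derivative of $h_j$ of order $m$ is bounded by $C_mK_j^{4m}4^{-\epsilon K_j}$, which is summable in $j$. This proves (i) and (ii).

**Step 3. What the terminal cost measures.** Start from $x$ at a time $t\le1$, with any control. We claim that

$$\langle\zeta_i,X(3)^{(j)}\rangle=\frac g\ell\int_t^1\theta_i(s)u(s)\,ds+\mathcal E_i,\qquad|\mathcal E_i|_{L^m(\Omega)}\le C_m\big(|x|n^{-1/2}+\sigma\big) \tag{3.2}$$

for every $m<\infty$, uniformly in $i,j,t,u$.

Write $X(3)^{(j)}=x^{(j)}+\sigma\xi+v$, where $\xi=\int_t^2\beta\,dW^{(j)}$ and $|v|\le Cn^{-5/2}$. Since $|\zeta_i-w_i|=||w_i|-1|$ is $O(n^{-1/2})$ in every $L^m$, we may replace $\zeta_i$ by $w_i$ within the stated error. The term $\langle w_i,x^{(j)}\rangle$ is centered Gaussian with variance at most $|x|^2/n$, and $\langle w_i,v\rangle$ is $O(\sigma)$ in $L^m$.

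By Itô's product rule, $\langle w_i,\xi\rangle$ equals the covariation $\sqrt{n/(2\ell)}\int_t^1\theta_iu\,ds$ plus two stochastic integrals. The martingales ending at $w_i$ and $\xi$ have maximal $L^m$ norms $O(1)$ and $O(\sqrt n)$. The Burkholder–Davis–Gundy inequality therefore bounds both stochastic integrals by $C_m$ in $L^m$. This proves (3.2).

Now fix $x$ and take $m\ge1/(2\epsilon)$. By (3.1),

$$\mathbb E\max_{i<M}|\mathcal E_i|\le C(1+|x|)\,n^{-1/2}M^{1/m}=o(g). \tag{3.3}$$

**Step 4. Oscillation of the value function.** Let $\widetilde V$ be the value function for the terminal cost $\tilde h=\sum_{j'<j}h_{j'}$. It lies in $\mathcal K$, with a constant independent of $j$.

This problem is random only through finitely many $\mathcal F_{t_0}$-measurable unit vectors. For $t\ge t_0$, conditioning on $\mathcal F_t$ freezes these vectors and makes each control a functional of the later increments of $W$. Thus $\widetilde V(t,\cdot)$ is the deterministic value function of the frozen problem, evaluated at those vectors. In particular, it is $\mathcal F_{t_0}$-measurable.

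Below, $R_i,R_i'$ denote errors whose $L^1$ norms are $o(rg)$, uniformly in $i$.

Start at $t_i$. Since $1\le u\le2$, we have $\ell^{-1}\int_{t_i}^1\theta_{i'}u\,ds\le1$ for every $i'$ and every control. Apply (3.1)–(3.3) to an $(rg/j)$-optimal control. This gives
$$V(t_i,x)\ge\widetilde V(t_i,x)-rg-R_i .$$

Start instead at $t_i+\ell$. Use $u=2$ until $t_{i+1}$, so that $\ell^{-1}\int_{t_i+\ell}^1\theta_iu\,ds=2$. Continue with an $(rg/j)$-optimal control for $\widetilde V$. Modify it on the intervals $J_k$, $K<k\le2K$, to make $\chi_i(X(3))=1$. The modification does not affect $\tilde h$, which depends only on coordinates up to $K$. Hence
$$\begin{aligned}V(t_i+\ell,x)&\le\mathbb E_{t_i+\ell}\widetilde V\big(t_{i+1},\,x+2G[W(t_{i+1})-W(t_i+\ell)]\big)-2rg+R_i'\\&\le\widetilde V(t_{i+1},x)+C\ell-2rg+R_i' .\end{aligned}$$
The last line uses semiconcavity and the $\mathcal F_{t_0}$-measurability of $\widetilde V(t_{i+1},\cdot)$.

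Subtract the two bounds and sum over $i$. The terms in $\widetilde V$ telescope, so
$$\Sigma_j:=\sum_{i<M}\big[V(t_i,x)-V(t_i+\ell,x)\big]\ge Mrg-C-\sum_{i<M}(R_i+R_i').$$
By (3.1), $\Sigma_j\to\infty$ in probability. Each $\Sigma_j$ is the elementary integral against $V(\cdot,x)$ of a deterministic step function bounded by one. For a semimartingale on $[0,1]$, such integrals are bounded in probability [14, Chapter II]. This proves (iii). ∎

## 4. Relationship between the PMP and the DPP for Problem (OP)

Assume (A1)–(A3) with $T_0=T$, and let $\beta$ be independent of $x$. Let $(\overline X,\bar u)$ be any state–control pair starting from $x\in H$ at time $0$. Put
$$\widehat V(t,z)=V(t,\overline X(t)+z),\qquad\hat\beta(t,u)=\beta(t,u)-\beta(t,\bar u(t)).$$
Then $\widehat V$ is the value function of the problem with diffusion $\hat\beta G$, drift
$$\hat a(t,z,u)=a(t,\overline X(t)+z,u)-a(t,\overline X(t),\bar u(t)),$$
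running cost $\hat f(t,z,u)=f(t,\overline X(t)+z,u)$, and terminal cost $h(\overline X(T)+z)$. These data satisfy (A1) and (A2).

Fix a centered admissible measure, and let $\gamma_\varepsilon$ be its image under $z\mapsto\varepsilon z$. This measure is admissible too, so Theorem 2.1 provides fields $\widehat\Gamma,\widehat\Phi$ for it. Define
$$\mathcal R(t,z)=\max_{u\in U}\Big\{\hat f(\bar u)-\hat f(u)-\langle\widehat V_z,\hat a(u)-\hat a(\bar u)\rangle-\hat\beta(u)\operatorname{div}_G\widehat\Phi-\tfrac12\hat\beta(u)^2\Delta_G\widehat V\Big\}\ge0 .$$
The equality $\mathcal R=0$ has the form of the maximum condition in [10, Theorem 3.1], with the adjoint processes $(p,q,P)$ replaced by $-(\widehat V_z,\widehat\Phi_z,\widehat V_{zz})$.

**Theorem 4.1.** *Under these assumptions, for every $x\in H$, every control $\bar u$ and every $\varepsilon>0$,*
$$\Big|\mathcal J(0,x;\bar u)-V(0,x)-\mathbb E\int_0^T\!\!\int_H\mathcal R\,d\gamma_\varepsilon\,dt\Big|\le C\varepsilon .$$
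*In particular, $\bar u$ is optimal if and only if $\mathbb E\int_0^T\!\int_H\mathcal R\,d\gamma_\varepsilon\,dt\to0$ as $\varepsilon\to0$.*

*Proof.* Equation (2.2) reads $\widehat\Gamma=\hat f(\bar u)+\langle\widehat V_z,Az+\hat a(\bar u)\rangle-\mathcal R$. Therefore
$$|\widehat\Gamma+\mathcal R-f(t,\overline X(t),\bar u(t))|\le C(|z|+|Az|).$$
Theorem 2.1(i) gives $V(0,x+z)=\mathbb E\,h(\overline X(T)+z)+\mathbb E\int_0^T\widehat\Gamma\,dt$ for $\gamma_\varepsilon$-a.e. $z$. Integrate in $z$, and use the Lipschitz bounds and $\int(|z|+|Az|)\,d\gamma_\varepsilon\le C\varepsilon$. ∎

Theorem 4.1 has no exceptional initial states, and it does not require $\overline X(t)\in D(A)$.

## 5. Illustrative examples

Let $\mathcal O\subset\mathbb R^d$ be a bounded smooth domain. Let $\varphi_k$ be the normalized Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\mu_k\asymp k^{2/d}$. Take $U=[0,1]$ and the noise term $u(t)\sum_kk^{-\alpha}\varphi_k\,dW^k(t)$, so that (A2) holds with $T_0=T$.

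Let $a_0(t,\omega,y,u)$, $f_0(t,\omega,y,u)$ and $h_0(\omega,y)$ be real functions, measurable as in (A1) and continuous in $u$. Assume they are bounded together with two derivatives in $y\in\mathbb R$. The running and terminal costs are the integrals of $f_0$ and $h_0$ over $\mathcal O$.

**A parabolic equation.** Take $H=L^2(\mathcal O)$, the Dirichlet Laplacian $A$, and the drift $a_0(t,\mathcal Ty,u)$, where $\mathcal T:L^2(\mathcal O)\to L^\infty(\mathcal O)$ is bounded and linear. Then (A1) holds. Since $|A\varphi_k|=\mu_k$, Theorems 2.1 and 4.1 apply for $\alpha>\frac34+\frac1d$.

**A hyperbolic equation.** Let $d\le4$, and consider
$$dy_t=\big(\Delta y+a_0(t,y,u)\big)dt+u\sum_kk^{-\alpha}\varphi_k\,dW^k$$
on $H=H_0^1(\mathcal O)\times L^2(\mathcal O)$. The embedding $H_0^1\subset L^4$ gives (A1). Use the basis formed by $(0,\varphi_k)$ and $(\mu_k^{-1/2}\varphi_k,0)$, where the second family carries no noise. The generator maps these vectors to vectors of norm $\mu_k^{1/2}$. Hence Theorems 2.1 and 4.1 apply for $\alpha>\frac34+\frac1{2d}$.

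## References

[1] P. Bank, J. R. Dause, F. de Feo and P. K. Friz, *Duality for stochastic control with non-Markovian random coefficients*, arXiv:2609.05101.

[2] H. Brezis and L. C. Evans, *A variational inequality approach to the Bellman–Dirichlet equation for two elliptic operators*, Arch. Rational Mech. Anal. 71 (1979), 1–13.

[3] P. Cardaliaguet and P. E. Souganidis, *On first order mean field game systems with a common noise*, arXiv:2009.12134.

[4] P.-L. Chow and J.-L. Menaldi, *Infinite-dimensional Hamilton–Jacobi–Bellman equations in Gauss–Sobolev spaces*, Nonlinear Anal. 29 (1997), 415–426.

[5] F. de Feo, A. Święch and L. Wessels, *Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions*, arXiv:2310.03181.

[6] G. Fabbri, F. Gozzi and A. Święch, *Stochastic Optimal Control in Infinite Dimension*, Springer, 2017.

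[7] B. Goldys and F. Gozzi, *Second order parabolic Hamilton–Jacobi–Bellman equations in Hilbert spaces and stochastic control: $L^2_\mu$ approach*, Stochastic Process. Appl. 116 (2006), 1932–1963.

[8] S. Holl, *An Itô–Wentzell formula for smooth random fields on Hilbert spaces*, arXiv:2611.36745.

[9] Y. Li, S. Tang and Y. Ye, *Uniform spatial Schauder estimates for general backward stochastic partial differential equations with random coefficients*, arXiv:2611.22285.

[10] Q. Lü and D. Gao, *Relationships between the maximum principle and dynamic programming for infinite dimensional non-Markovian stochastic control systems*, arXiv preprint, November 2025.

[11] J. Ma and J. Yong, *On linear, degenerate backward stochastic partial differential equations*, Probab. Theory Related Fields 113 (1999), 135–170.

[12] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

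[13] S. Peng, *Stochastic Hamilton–Jacobi–Bellman equations*, SIAM J. Control Optim. 30 (1992), 284–304.

[14] P. Protter, *Stochastic Integration and Differential Equations*, 2nd ed., Springer, 2004.

[15] J. Qiu, *Weak solution for fully nonlinear stochastic Hamilton–Jacobi–Bellman equations*, arXiv:1410.6967.

[16] J. Qiu, *Existence and uniqueness of viscosity solutions for stochastic Hamilton–Jacobi–Bellman equations*, arXiv:2610.10806.

[17] S. Tang and J. Zhou, *Optimal control of unbounded stochastic evolution systems in Hilbert spaces*, arXiv:2602.07793.
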